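# A Short Proof of Asymptotic Normality for LLM-enhanced Covariate-adjusted Response-adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted response-adaptive randomization (CARA) can use predictions from a large language model (LLM) both to allocate treatment and to estimate its effect. Li, Ruan, Wang, and Wei proved that their estimator for such a design is asymptotically normal and that its variance estimator is consistent. Their argument combines convergence of the allocation rules, comparison with a refitted estimator, and martingale limit theory. We give a shorter proof that needs none of these. Allocation affects the variance only through one scalar criterion. Under the welfare objective, this criterion equals the smaller of the precision budget and its value at the rule that most favors the safer arm, so its convergence is immediate. Orthogonality then removes the calibration and prompt errors, and one characteristic-function recursion gives both limits. The proof covers both design objectives, weakens fourth moments to second moments, and needs no lower bound on the residual variances.

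## 1 Introduction

CARA designs revise assignment probabilities as a trial proceeds, in order to gain precision or to give more participants the better treatment [Hu and Rosenberger, 2006, Hahn et al., 2011]. Li et al. [2026a] bring few-shot LLM predictions into both the design and the analysis of such trials. Their main result, Theorem 5.7, justifies Wald inference for a cross-fitted augmented inverse-probability-weighted (AIPW) estimator. It imposes no convergence rate on the predictions, the calibration, or the allocation.

Two detours make its proof long. First, the estimated allocation rules are shown to converge. Under the welfare objective, this requires uniqueness and stability of the solution of a constrained program. Second, the estimator is compared with a copy recalibrated on the limiting LLM signal. This requires a perturbation analysis of regression slopes and Lenglart's inequality. A martingale central limit theorem and a separate martingale weak law then finish the argument.

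Related analyses use similar tools. Kato et al. [2020] and Cook et al. [2024] apply martingale central limit theorems under convergent propensities, with regressions fitted on past data. Li and Owen [2023] compare a batch experiment with its nonadaptive limit, under rate conditions and separate adaptation within each fold. For a regression-adjusted LLM design, Li et al. [2026b] establish allocation convergence and verify covariance and Lindeberg conditions. Closest in spirit to our argument are Hadad et al. [2021] and Sengupta et al. [2025], who work with stability conditions on conditional variances or inverse propensities. We show that, in the present design, variance stability can be read directly from the optimization problem.

This note makes three contributions.

1. We replace allocation consistency by an exact identity for the variance criterion at a welfare-optimal rule. Its proof uses neither strict convexity nor uniqueness of that rule.
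2. We compare the estimator directly with the oracle score. A single decomposition handles the fitted coefficients and the prompt randomness, for the point estimate and the variance estimate together.
3. We obtain Theorem 5.7 of Li et al. [2026a] under weaker assumptions. Beyond elementary facts about expectations and convergence, we quote only Lévy's continuity theorem.

Several ingredients are borrowed. The martingale structure of the score, the signal bound in Lemma 4.5, and the factoring of stratum–fold coefficients out of sums come from Li et al. [2026a]. Their Appendix G.1 also works with the stored signal directly, under different hypotheses. The negligibility of predictable regression errors under known propensities is standard [e.g., Cook et al., 2024, Saco, 2026]. Proving normality by conditioning on one summand at a time goes back to Bernstein [1927] and Lévy [1935], and the link between normality and the sum of squares is also classical [Hall and Heyde, 1980]. Each of these steps is proved below in the form we need.

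## 2 CARA: Problem Setup

### 2.1 Enrollment and allocation rules

Subjects $i=1,\dots,N$ arrive in $S$ stages, and $S_i$ is the stage of subject $i$. Stage $s$ has $r_sN$ subjects and ends with subject $N_s$, where $S$ and the fractions $r_s>0$ are fixed. Write $\xi_i=(W_i,Y_i(0),Y_i(1))$ for the baseline record and potential outcomes. The record includes a stratum $Z_i\in\{1,\dots,J\}$. After discarding null strata, $p(z)=\Pr(Z=z)>0$ for every $z$. The subject receives $T_i\in\{0,1\}$ and yields $Y_i=Y_i(T_i)$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

The filtration $\mathcal G_i$ records everything generated through subject $i$, including predictions and outcomes not yet reported. Fold labels $k_i\in\{1,\dots,K\}$, with $K$ fixed, are $\mathcal G_0$-measurable. After stage $s$, the designer sees $\mathcal H_s\subseteq\mathcal G_{N_s}$.

A rule is an element of $\mathcal E=[\delta,1-\delta]^J$, where $0<\delta<1/2$. Stage $s$ uses a rule $\widehat e_s$, so subject $i$ has propensity $\pi_i=\widehat e_{S_i}(Z_i)$. Put $\pi_{i,1}=\pi_i$ and $\pi_{i,0}=1-\pi_i$.

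### 2.2 LLM-based predictions

For each arm $t$, the signal $Y_i^\dagger(t)$ is the average of $B$ prompt-level outputs. These are generated before assignment from resampled demonstrations. Population quantities refer to a limiting score $f_t(W)$, specified in Assumption 4.4.

Let $\mu_t(z)$ and $\mu_t^\dagger(z)$ be the means of $Y(t)$ and $f_t(W)$ in stratum $z$, and define

$$
\omega_t(z)=\frac{\operatorname{Cov}\{Y(t),f_t(W)\mid Z=z\}}{\operatorname{Var}\{f_t(W)\mid Z=z\}},\qquad
m_t(W)=\mu_t(Z)+\omega_t(Z)\{f_t(W)-\mu_t^\dagger(Z)\}.
$$

The slope is zero when its denominator vanishes. The residual is $\epsilon_t=Y(t)-m_t(W)$, and its within-stratum variance is $\tilde v_t(z)=\mathbb E(\epsilon_t^2\mid Z=z)$.

### 2.3 Two design objectives

Let $\mu_t^{\mathrm F}(z)$ be the failure probability under arm $t$ in stratum $z$. The variance criterion and the failure rate of a rule $e$ are

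$$
\mathcal V(e)=\sum_z p(z)\left\{\frac{\tilde v_1(z)}{e(z)}+\frac{\tilde v_0(z)}{1-e(z)}\right\},\qquad
\mathcal L(e)=\sum_z p(z)\big[e(z)\mu_1^{\mathrm F}(z)+\{1-e(z)\}\mu_0^{\mathrm F}(z)\big].
$$

**Objective I. Efficiency.** The oracle rule $e^*$ minimizes $\mathcal V$ over $\mathcal E$.

**Objective II. Welfare.** The oracle rule $e^*$ minimizes $\mathcal L$ over $\{e\in\mathcal E:\mathcal V(e)\le C\}$.

The oracle design uses a prespecified rule $e_1^*\in\mathcal E$ in stage 1 and $e_s^*=e^*$ afterwards. With $g=m_1(W)-m_0(W)-\tau$, set

$$
C_{\mathrm{inv}}=\mathbb E\{g^2+2g(\epsilon_1-\epsilon_0)\},\qquad
\sigma^2(e)=\mathcal V(e)+C_{\mathrm{inv}},\qquad
\sigma_*^2=\sum_{s=1}^S r_s\sigma^2(e_s^*). \tag{1}
$$

Appendix A checks that $\sigma_*^2$ is the variance stated by Li et al. [2026a].

## 3 The LLM-enhanced CARA procedure

We recall the procedure of Li et al. [2026a].

**Stage 1.** Use $\widehat e_1=e_1^*$.

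**Stage $s\ge2$.** From $\mathcal H_{s-1}$, compute the empirical stratum proportions $\widehat p$ and estimates $\widehat{\tilde v}_t\ge0$ and $\widehat\mu_t^{\mathrm F}$. Substituting these into $\mathcal V$ and $\mathcal L$ gives $\widehat{\mathcal V}$ and $\widehat{\mathcal L}$. We suppress their stage index.

Under Objective I, $\widehat e_s(z)$ is the ratio

$$
\frac{\widehat{\tilde v}_1(z)^{1/2}}{\widehat{\tilde v}_1(z)^{1/2}+\widehat{\tilde v}_0(z)^{1/2}} \tag{2}
$$

truncated to $[\delta,1-\delta]$. Under Objective II, $\widehat e_s$ minimizes $\widehat{\mathcal L}$ over $\{e\in\mathcal E:\widehat{\mathcal V}(e)\le C_{s-1}\}$, where the budget $C_{s-1}$ may be random. If the ratio is undefined or the program is infeasible, any admissible default may be used.

**Statistical inference after stage $S$.** The cross-fitted prediction for a subject in fold $k$ and stratum $z$ is

$$
\widehat m_{i,t}=\widehat\mu_{t,k}(z)+\widehat\omega_{t,k}(z)\{Y_i^\dagger(t)-\widehat\mu_{t,k}^\dagger(z)\}.
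$$

For predictions $x_0,x_1$, the AIPW score is

$$
\Psi_i(x_0,x_1)=x_1-x_0+\frac{T_i}{\pi_i}(Y_i-x_1)-\frac{1-T_i}{1-\pi_i}(Y_i-x_0).
$$

Writing $\widehat\Psi_i=\Psi_i(\widehat m_{i,0},\widehat m_{i,1})$, the estimators are

$$
\widehat\tau=\frac1N\sum_i\widehat\Psi_i,\qquad
\widehat{\mathbb V}=\frac1N\sum_i(\widehat\Psi_i-\widehat\tau)^2.
$$

## 4 Theoretical investigation

We state four assumptions, two lemmas, and the theorem. All limits are taken as $N\to\infty$, and the proofs are in Appendices B–D.

**Assumption 4.1** (Regularity conditions). *The $\xi_i$ are independent copies of a fixed $(W,Y(0),Y(1))$ with $\mathbb E\{Y(t)^2\}<\infty$, and $\xi_i$ is independent of $\mathcal G_{i-1}$. For Objective II, each budget satisfies $C_s\xrightarrow{\mathrm p}C>\min_{\mathcal E}\mathcal V$, and $\mu_1^{\mathrm F}(z)\ne\mu_0^{\mathrm F}(z)$ in every stratum.*

This is Assumption 5.1 of Li et al. [2026a], with second moments in place of fourth moments and without the lower bound on $\tilde v_t$.

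**Assumption 4.2** (Sequential randomization). *The rule $\widehat e_s\in\mathcal E$ is $\mathcal H_{s-1}$-measurable, and*

$$
\Pr\{T_i=1\mid\mathcal G_{i-1},\xi_i,Y_i^\dagger(0),Y_i^\dagger(1)\}=\pi_i.
$$

This combines their Assumption 5.2 with the conditional independence in their Assumption 5.4(i).

**Assumption 4.3** (Nuisance estimation). *For every arm, stratum, stage, and fold, the estimates of $\tilde v_t$, $\mu_t^{\mathrm F}$, $\mu_t$, $\mu_t^\dagger$, and $\omega_t$ in Section 3 converge in probability to these quantities.*

Every stratum has positive probability, so this follows from the $L^2$ consistency in their Assumption 5.3.

**Assumption 4.4** (Resampling stability). *Prompt-level outputs lie in a fixed interval $[0,M]$. Given $W_i$ and the demonstration pool, the $B$ outputs for arm $t$ are independent and each has mean $\bar f_{i,t}(W_i)$. Moreover, $B\to\infty$ and, for a fixed function $f_t$,*

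$$
\Delta_{N,t}:=\frac1N\sum_i\{\bar f_{i,t}(W_i)-f_t(W_i)\}^2\xrightarrow{\mathrm p}0.
$$

This is the rest of their Assumption 5.4. Their four assumptions therefore imply ours.

**Lemma 4.5** (Stability of the signal). *Under Assumptions 4.1 and 4.4, $f_t(W)\in[0,M]$ almost surely, and $R_{i,t}=Y_i^\dagger(t)-f_t(W_i)$ satisfies $N^{-1}\sum_i\mathbb E R_{i,t}^2\to0$.*

For Objective II, define the *greedy rule* by $e^\circ(z)=1-\delta$ if $\mu_1^{\mathrm F}(z)<\mu_0^{\mathrm F}(z)$, and $e^\circ(z)=\delta$ otherwise.

**Lemma 4.6** (Stability of the variance criterion). *Under Assumptions 4.1–4.4 and either objective, $\mathbb E|\mathcal V(\widehat e_s)-\mathcal V(e_s^*)|\to0$ for every $s$. Under Objective II, every oracle rule satisfies*

$$
\mathcal V(e^*)=\min\{C,\mathcal V(e^\circ)\}. \tag{3}
$$

Eq. (3) says that a welfare optimizer either reaches the greedy rule or spends its whole budget. The estimated program obeys the same identity, so we can find its variance without locating its solution.

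Define the oracle score, which retains the realized propensity, by

$$
\psi_i=\Psi_i\big(m_0(W_i),m_1(W_i)\big)-\tau.
$$

**Theorem 4.7** (Asymptotic normality). *Under Assumptions 4.1–4.4 and either objective,*

$$
\sqrt N(\widehat\tau-\tau)=\frac1{\sqrt N}\sum_i\psi_i+o_p(1)\xrightarrow{\mathrm d}\mathcal N(0,\sigma_*^2),
\qquad \widehat{\mathbb V}\xrightarrow{\mathrm p}\sigma_*^2.
$$

Here $\mathcal N(0,0)$ denotes the point mass at zero. Theorem 4.7 contains Theorem 5.7 of Li et al. [2026a]. Under Objective II, Eq. (3) also gives the variance in closed form:

$$
\sigma_*^2=C_{\mathrm{inv}}+r_1\mathcal V(e_1^*)+(1-r_1)\min\{C,\mathcal V(e^\circ)\}.
$$

## 5 Discussion

Two features of the design make the short proof possible. The allocation step optimizes or constrains the very quantity that determines the conditional variance of the score. The score is also affine in finitely many fitted coefficients. Table 1 shows which parts of the original argument are replaced.

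Table 1: Comparison of the two proofs.

| Task | Li et al. [2026a] | This note |
|---|---|---|
| Adaptive allocation | Uniqueness and consistency of the optimal rule (their Appendix F) | The scalar identity (3) |
| Prompt and calibration errors | Refitted estimator, slope perturbation, Lenglart's inequality, and a second expansion (their Appendices I and G) | One decomposition and orthogonality |
| Normality and variance estimation | Martingale central limit theorem and martingale weak law (their Appendix G) | One recursion, proved directly |

We neither use nor reprove their separate results on allocation consistency, efficiency gains, the refitted estimator, or fixed $B$. As in their theory, the calibration coefficients are constant within stratum–fold cells. Fits that vary flexibly within a cell would need a further argument.

## References

Serge Bernstein. Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, 97:1–59, 1927.

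Patrick Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

Thomas Cook, Alan Mishler, and Aaditya Ramdas. Semiparametric efficient inference in adaptive experiments. In *Conference on Causal Learning and Reasoning*, PMLR 236, 2024.

Vitor Hadad, David A. Hirshberg, Ruohan Zhan, Stefan Wager, and Susan Athey. Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences*, 118(15), 2021.

Jinyong Hahn, Keisuke Hirano, and Dean Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29(1):96–108, 2011.

Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Feifang Hu and William F. Rosenberger. *The Theory of Response-adaptive Randomization in Clinical Trials*. Wiley, 2006.

Masahiro Kato, Takuya Ishihara, Junya Honda, and Yusuke Narita. Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308, 2020.

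Paul Lévy. Propriétés asymptotiques des sommes de variables aléatoires enchaînées. *Bulletin des Sciences Mathématiques*, 59:84–96, 109–128, 1935.

Harrison H. Li and Art B. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

Yanping Li, Xinrui Ruan, Jingshen Wang, and Waverly Wei. Large language models enhanced covariate-adjusted response-adaptive randomization design. In *Advances in Neural Information Processing Systems*, 2026a.

Yanping Li, Waverly Wei, Xinrui Ruan, Xinwei Ma, Xiudi Li, and Jingshen Wang. Language model enhanced adaptive designs for power and participant welfare. arXiv:2612.04836, 2026b.

Gabriel Saco. Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559, 2026.

Saikat Sengupta, Koulik Khamaru, Suvrojit Ghosh, and Tirthankar Dasgupta. Design stability in adaptive experiments: Implications for treatment effect estimation. arXiv:2510.22351, 2025.

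# Technical appendices

## A Identification of the variance in Eq. (1)

This appendix only matches notation and is not used in the later proofs. Put $A_t=m_t(W)-\mu_t(Z)$ and $\tau(z)=\mu_1(z)-\mu_0(z)$, so that $g=\tau(Z)-\tau+A_1-A_0$. Given $Z$, the variables $A_t$ and $\epsilon_t$ are centered, and they are orthogonal by the choice of $\omega_t$. Expanding Eq. (1) gives

$$
C_{\mathrm{inv}}=\mathbb E\big[\{\tau(Z)-\tau\}^2+A_1^2+A_0^2-2(A_1A_0+A_1\epsilon_0+A_0\epsilon_1)\big].
$$

In Appendix B of Li et al. [2026a], $\mathbb E(A_t^2\mid Z)$ is written $v_t(Z)\rho_t^2(Z)$, and the conditional mean of the last parenthesis is $\kappa(Z)$. The two variance formulas thus agree.

## B Proof of Lemma 4.5

*Proof.* Let $q(w)=\min\{1,\operatorname{dist}(f_t(w),[0,M])^2\}$. Since $\bar f_{i,t}(W_i)\in[0,M]$, we have $N^{-1}\sum_iq(W_i)\le\min(1,\Delta_{N,t})$. Taking expectations and letting $N\to\infty$ gives $\mathbb Eq(W)=0$, which is the first claim.

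It follows that $\Delta_{N,t}\le M^2$, so $\mathbb E\Delta_{N,t}\to0$ by bounded convergence. Conditional independence of the outputs gives $\mathbb E[\{Y_i^\dagger(t)-\bar f_{i,t}(W_i)\}^2]\le M^2/B$. Hence

$$
\frac1N\sum_i\mathbb ER_{i,t}^2\le\frac{2M^2}{B}+2\,\mathbb E\Delta_{N,t}\to0. \qquad\square
$$

## C Proof of Lemma 4.6

*Proof.* Stage 1 is trivial, so fix $s\ge2$. Chebyshev's inequality gives $\widehat p\xrightarrow{\mathrm p}p$. By Assumption 4.3,

$$
\sup_{\mathcal E}|\widehat{\mathcal V}-\mathcal V|
\le\frac1\delta\sum_{t,z}\big|\widehat p(z)\widehat{\tilde v}_t(z)-p(z)\tilde v_t(z)\big|\xrightarrow{\mathrm p}0. \tag{4}
$$

Since $\mathcal V$ is bounded on $\mathcal E$, it now suffices to show that $\widehat{\mathcal V}(\widehat e_s)\xrightarrow{\mathrm p}\mathcal V(e^*)$.

**Objective I.** For $a,b\ge0$, the derivative of $a/x+b/(1-x)$ on $(0,1)$ has the sign of $(\sqrt a+\sqrt b)x-\sqrt a$. The truncated ratio (2) therefore minimizes $\widehat{\mathcal V}$ over $\mathcal E$. The minima of $\widehat{\mathcal V}$ and $\mathcal V$ differ by at most the supremum in Eq. (4).

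**Objective II.** The function $\mathcal L$ is affine with nonzero slopes $p(z)\{\mu_1^{\mathrm F}(z)-\mu_0^{\mathrm F}(z)\}$, so $e^\circ$ is its only minimizer on $\mathcal E$. If $\mathcal V(e^\circ)\le C$, then $e^*=e^\circ$. If $\mathcal V(e^\circ)>C$, then $\mathcal V(e^*)=C$, since otherwise a small step from $e^*$ toward $e^\circ$ would remain feasible and lower $\mathcal L$. This proves Eq. (3).

With probability tending to one, the slopes of $\widehat{\mathcal L}$ have the same signs as those of $\mathcal L$, and the estimated program is feasible. Feasibility follows from Eq. (4) and $C_{s-1}\xrightarrow{\mathrm p}C>\min_{\mathcal E}\mathcal V$. On this event, the preceding paragraph applies to the estimated program with the same $e^\circ$, and gives

$$
\widehat{\mathcal V}(\widehat e_s)=\min\{C_{s-1},\widehat{\mathcal V}(e^\circ)\}.
$$

The right side converges in probability to $\min\{C,\mathcal V(e^\circ)\}=\mathcal V(e^*)$. $\square$

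## D Proof of Theorem 4.7

*Proof.* **Step 1. Moments of the oracle score.** The score $\psi_i$ is $\mathcal G_i$-measurable by its definition. With $g_i$ and $\epsilon_{i,t}$ denoting the values of $g$ and $\epsilon_t$ at $\xi_i$,

$$
\psi_i=g_i+\frac{T_i}{\pi_i}\epsilon_{i,1}-\frac{1-T_i}{1-\pi_i}\epsilon_{i,0}.
$$

By Assumption 4.2 and $T_i(1-T_i)=0$, its first two moments given $(\mathcal G_{i-1},\xi_i)$ are

$$
Y_i(1)-Y_i(0)-\tau
\qquad\text{and}\qquad
g_i^2+2g_i(\epsilon_{i,1}-\epsilon_{i,0})+\frac{\epsilon_{i,1}^2}{\pi_i}+\frac{\epsilon_{i,0}^2}{1-\pi_i}.
$$

Given $\mathcal G_{i-1}$, the rule $\widehat e_{S_i}$ is fixed and $\xi_i$ has the population law. Therefore

$$
\mathbb E(\psi_i\mid\mathcal G_{i-1})=0,\qquad
\mathbb E(\psi_i^2\mid\mathcal G_{i-1})=\sigma^2(\widehat e_{S_i}). \tag{5}
$$

The same calculation for a fixed rule $e$ shows that $\sigma^2(e)\ge0$. Also, $|\psi_i|\le\Gamma_i:=|g_i|+(|\epsilon_{i,0}|+|\epsilon_{i,1}|)/\delta$. The $\Gamma_i$ are copies of one variable $\Gamma$, and $\mathbb E\Gamma^2<\infty$ by Assumption 4.1 and Lemma 4.5.

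**Step 2. One recursion for both limits.** Fix $u,w\in\mathbb R$ and write $\iota=\sqrt{-1}$. Put $h(x)=\exp\{\iota(ux+wx^2)\}$ and $\lambda=\iota w-u^2/2$. For some $L=L(u,w)$ and all real $x$,

$$
|h(x)-1-\iota ux-\lambda x^2|\le Lx^2\min(1,|x|). \tag{6}
$$

This follows from Taylor's theorem when $|x|\le1$, and from $|h|=1$ otherwise. Define

$$
\Phi_i=\mathbb E\prod_{j\le i}h(\psi_j/\sqrt N),\qquad \Phi_0=1,\qquad c_s=\exp\{\lambda\sigma^2(e_s^*)/N\}.
$$

Then $|c_s|\le1$ and $c_s=1+\lambda\sigma^2(e_s^*)/N+O(N^{-2})$. For $i$ in stage $s$, the product over $j<i$ is $\mathcal G_{i-1}$-measurable and has modulus one. Eqs. (5) and (6) thus give

$$
\begin{aligned}
|\Phi_i-c_s\Phi_{i-1}|
&\le\mathbb E\big|\mathbb E\{h(\psi_i/\sqrt N)\mid\mathcal G_{i-1}\}-c_s\big|\\
&\le\frac{|\lambda|}N\,\mathbb E|\mathcal V(\widehat e_s)-\mathcal V(e_s^*)|
+\frac LN\,\mathbb E\{\Gamma^2\min(1,\Gamma/\sqrt N)\}+O(N^{-2}).
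\end{aligned}
$$

This bound depends on $i$ only through its stage. It is $o(1/N)$ by Lemma 4.6 and dominated convergence. Since $|c_s|\le1$ and $\prod_ic_{S_i}=\exp(\lambda\sigma_*^2)$, telescoping yields

$$
|\Phi_N-\exp(\lambda\sigma_*^2)|\le\sum_i|\Phi_i-c_{S_i}\Phi_{i-1}|\to0.
$$

Lévy's continuity theorem states that if characteristic functions converge pointwise to that of a probability law, then the distributions converge to that law [Billingsley, 1995, Theorem 26.3]. Taking $w=0$ and then $u=0$ gives

$$
\frac1{\sqrt N}\sum_i\psi_i\xrightarrow{\mathrm d}\mathcal N(0,\sigma_*^2),\qquad
\frac1N\sum_i\psi_i^2\xrightarrow{\mathrm p}\sigma_*^2, \tag{7}
$$

where the second convergence is in probability because its limit is constant.

**Step 3. Calibration and prompt errors.** Let $D_{i,t}=(\pi_i-T_i)/\pi_{i,t}$, which is the coefficient of $x_t$ in $\Psi_i$. Then $|D_{i,t}|\le1/\delta$ and

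$$
d_i:=\widehat\Psi_i-\tau-\psi_i=\sum_tD_{i,t}\{\widehat m_{i,t}-m_t(W_i)\}.
$$

In fold $k$ and stratum $z$,

$$
\widehat m_{i,t}-m_t(W_i)=\widehat a_{tkz}+\widehat b_{tkz}Y_i^\dagger(t)+\omega_t(z)R_{i,t},
$$

where, with all functions evaluated at $z$,

$$
\widehat a_{tkz}=(\widehat\mu_{t,k}-\widehat\omega_{t,k}\widehat\mu_{t,k}^\dagger)-(\mu_t-\omega_t\mu_t^\dagger),\qquad
\widehat b_{tkz}=\widehat\omega_{t,k}-\omega_t.
$$

Stack these $4JK$ coefficients in a vector $\widehat\theta$, which is $o_p(1)$ by Assumption 4.3. Stack the matching pairs $\mathbb 1\{k_i=k,Z_i=z\}D_{i,t}\,(1,Y_i^\dagger(t))$ in a vector $Q_i$. Then

$$
d_i=\widehat\theta^{\top}Q_i+\eta_i,\qquad \eta_i=\sum_tD_{i,t}\,\omega_t(Z_i)R_{i,t}.
$$

Both $Q_i$ and $\eta_i$ are uniformly bounded and $\mathcal G_i$-measurable. Under the conditioning in Assumption 4.2, $D_{i,t}$ has mean zero and their other factors are fixed. Both therefore have mean zero given $\mathcal G_{i-1}$, so terms with different indices are orthogonal. Consequently,

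$$
\mathbb E\Big\|\frac1{\sqrt N}\sum_iQ_i\Big\|^2=\frac1N\sum_i\mathbb E\|Q_i\|^2=O(1),\qquad
\mathbb E\Big|\frac1{\sqrt N}\sum_i\eta_i\Big|^2=\frac1N\sum_i\mathbb E\eta_i^2=o(1),
$$

where the last bound is from Lemma 4.5. The vector $\widehat\theta$ factors out of the sum over $i$, however it depends on the data. Markov's inequality and the Cauchy–Schwarz inequality now give

$$
\frac1{\sqrt N}\sum_id_i=o_p(1),\qquad \frac1N\sum_id_i^2=o_p(1). \tag{8}
$$

**Step 4. Conclusion.** By definition,

$$
\sqrt N(\widehat\tau-\tau)=\frac1{\sqrt N}\sum_i(\psi_i+d_i),\qquad
\widehat{\mathbb V}=\frac1N\sum_i(\psi_i+d_i)^2-(\widehat\tau-\tau)^2.
$$

Eqs. (7) and (8) give the expansion and the normal limit, and hence $\widehat\tau-\tau=o_p(1)$. By the Cauchy–Schwarz inequality, they also give $N^{-1}\sum_i\psi_id_i=o_p(1)$. Therefore $\widehat{\mathbb V}\xrightarrow{\mathrm p}\sigma_*^2$. $\square$
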